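# Parallel Structural Graph Clustering with Faster Index Construction and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCAN algorithm clusters a graph according to two parameters, $\mu$ and $\varepsilon$, and an index lets a user try many settings of them. On an unweighted graph with $n$ vertices, $m$ edges and arboricity $\alpha$, the linear-size index of Tseng, Dhulipala and Shun is built in $O((\alpha+\log\log n)m)$ work and $O(\log n)$ span. Each query reads every similar edge at a core vertex, so its cost can be quadratic in the size of its output.

We give a linear-size exact index for unweighted graphs that is built in $O(\alpha m)$ work and $O(\log n)$ span with high probability. Its queries are never asymptotically slower. For all $\mu$ and all $\varepsilon\ge\varepsilon_0$, where $\varepsilon_0>0$ is any constant fixed in advance, their expected work is linear in the number of clustered vertices. After $O(m\log n)$ further preprocessing, the $c$ clusters of such a query can be returned as ranges of a stored array in $O(c+\log n)$ work. If only $\varepsilon\ge\varepsilon_0$ is needed, a Monte Carlo algorithm builds the index in $\tilde O(m\Delta^{0.626})$ work and polylogarithmic span when all degrees are below $\Delta$. We also give a weaker query bound for weighted graphs, and an index of size $O(n/\delta)$ with output-linear queries for all parameters when similarities may have additive error $\delta$.

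## 1 Introduction

Structural clustering, introduced by Xu et al. as SCAN [24], groups adjacent vertices whose neighborhoods overlap heavily. An edge is *similar* if this overlap reaches a threshold $\varepsilon$. Clusters grow from *cores*, which are the vertices with at least $\mu$ similar neighbors, counting themselves. Good parameters are seldom known beforehand, so Wen et al. [23] proposed GS\*-Index, which serves all of them in $O(m)$ space. Tseng, Dhulipala and Shun [21] showed how to build and query that index in logarithmic span.

Two costs remain. The first is the query. Let $Z$ be the number of similar edges at cores, $K$ the number of clustered vertices, and $c$ the number of clusters. The queries of [21, 23] take $O(Z)$ work, as do those of the later approximate indices [26, 28]. On a clique, $Z=\Theta(n^2)$ while $K=n$ and $c=1$. The second is construction, which counts the triangles on every edge. On a $d$-regular graph, the $\alpha m$ term for this step is $\Theta(nd^2)$.

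This paper lowers both costs, as Table 1 summarizes. There, $W\le Z$ counts only the similar edges from a core to a vertex whose closed neighborhood has fewer than $\mu/s$ members, for a constant $s$ of our choice.

| Index | Size | Construction work | Span | Query work |
|---|---|---|---|---|
| [21], unweighted | $m$ | $(\alpha+\log\log n)m$ | $\log n$ | $Z$ |
| [21], unweighted | $m$ | $\alpha m$ | $n^\beta$ | $Z$ |
| **Thm. 4.3**, unweighted | $m$ | $\alpha m$ | $\log n$ | $K+W$; $K$ if $\varepsilon\ge\varepsilon_0$ |
| **Thm. 4.5**, unweighted, $\varepsilon\ge\varepsilon_0$ | $m$ | $(\alpha+\log n)m$ | $\log n$ | $c+\log n$ |
| **Thm. 5.3**, unweighted, $\varepsilon\ge\varepsilon_0$ | $m$ | $m\Delta^{0.626}\operatorname{polylog} n$ | $\operatorname{polylog} n$ | $K$ or $c+\log n$ |
| [21], weighted | $m$ | $(\alpha+\log n)m$ | $\log n$ | $Z$ |
| **Thm. 4.3**, weighted | $m$ | $(\alpha+\log n)m$ | $\log n$ | $K+W$ |
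| [21], error $\delta$ | $m$ | $m\delta^{-2}\log n$ | $\log n$ | $Z$ |
| **Thm. 6.1**, error $\delta$ | $n/\delta$ | $m\delta^{-2}\log n$ | $\log n$ | $K$ or $c+\log n$ |

**Table 1.** Asymptotic bounds for constants $\varepsilon_0,\beta>0$ and for $\delta\ge1/n$. All constructions are randomized. Queries have $O(\log n)$ span with high probability. A query of work $c+\log n$ returns each cluster as a range of a stored array.

We make four contributions.

1. We remove the sorting overhead from exact construction on unweighted graphs, obtaining $O(\alpha m)$ work and $O(\log n)$ span together.
2. We make queries on unweighted graphs output-optimal in linear space, for every $\mu$ and every $\varepsilon\ge\varepsilon_0$. For Jaccard similarity the space is $O(m/\varepsilon_0)$. We prove this optimal among indices that return each cluster as an array range.
3. For the same queries, we build the index in $\tilde O(m\Delta^{0.626})$ work. On $d$-regular graphs with $n^{\Omega(1)}\le d\le n^{0.76}$, this is polynomially below each of the bounds $\alpha m$, $m^{18/13}$ and $n^{9/4}$ that come from triangle counting (Section 7). For $d=\sqrt n$, the exponent of $n$ drops from $2$ to $1.813$.
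4. We give an approximate index of size $O(n/\delta)$ whose queries are output-optimal for all parameters, also on weighted graphs.

These gains have limits. For exact queries with small $\varepsilon$, or on weighted graphs, $W$ can be as large as $\Theta(Z)$. The third result beats $\alpha m$ only when $\alpha$ is well above $\Delta^{0.626}$. On very dense graphs, the older index can be built faster than ours by a single matrix product.

## 2 Preliminaries

### 2.1 Graphs and similarity

The graph $G=(V,E)$ is simple and undirected, with no isolated vertices. Let $\overline N(v)$ be the closed neighborhood of $v$, and put
$$d(v)=|\overline N(v)|,\qquad \Delta=\max_v d(v),\qquad t(u,v)=|\overline N(u)\cap\overline N(v)|.$$
Then $\sum_v d(v)\le4m$. A lemma of Chiba and Nishizeki [8] gives
$$\sum_{\{u,v\}\in E}\min\{d(u),d(v)\}=O(\alpha m).\tag{1}$$

On unweighted graphs, $\sigma(u,v)$ is the Jaccard similarity $t/(d(u)+d(v)-t)$ or the cosine similarity $t/\sqrt{d(u)d(v)}$, where $t=t(u,v)$. On weighted graphs it is the cosine of the angle between the weight vectors of the two closed neighborhoods, each vertex having weight $1$ to itself. In every case $\sigma(u,v)\le\sigma(v,v)=1$.

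Our index has a parameter $s=O(n)$, which is a power of two. Put $\varepsilon_s=1/s$ for Jaccard similarity and $\varepsilon_s=1/\sqrt s$ for cosine similarity. Table 1 uses the least $s$ with $\varepsilon_s\le\varepsilon_0$. The following is a form of the usual degree filter (see, e.g., [7]).

**Lemma 2.1.** *In an unweighted graph, if $\sigma(u,v)\ge\varepsilon_s$, then*
$$\min\{d(u),d(v)\}\ \ge\ t(u,v)\ \ge\ \max\{d(u),d(v)\}/s.$$

*Proof.* The first inequality always holds. Suppose $d(u)\le d(v)$. The Jaccard denominator is at least $d(v)$, which settles that case. For cosine similarity, $t^2\ge d(u)d(v)/s\ge t\,d(v)/s$. ∎

### 2.2 Parallelism

We use the model of [21]: fork-join parallelism with arbitrary forking, concurrent memory access, compare-and-swap, and unit-cost arithmetic. *Work* counts operations, and *span* is the length of the longest chain of dependent operations. "With high probability" (w.h.p.) means with failure probability inverse polynomial in $n$. The notation $\tilde O$ hides factors polylogarithmic in $n$.

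We use the following primitives on inputs of size $N$.

- Prefix sums, reduction, filtering and merging take $O(N)$ work and $O(\log N)$ span. Rooting a forest and computing preorder numbers and subtree sizes take $O(N\log N)$ work and $O(\log N)$ span [15].
- Comparison sorting takes $O(N\log N)$ work and $O(\log N)$ span [9].
- Stable counting sort with $R$ possible keys takes $O(N+R)$ work and $O(R+\log N)$ span. It counts sequentially in groups of $R$ items and takes a prefix sum of the counts.
- A hash table with constant-time lookups is built in linear work and logarithmic span w.h.p. [13].
- Connected components take linear expected work and logarithmic span w.h.p. [12]. A maximum spanning forest takes linear work and logarithmic span w.h.p. [19].
- Doubling search finds the length $j$ of the prefix of a sorted array above a threshold in $O(\log(j+2))$ work.

On inputs with $N\ll n$, we restart a randomized primitive that overruns its bound. An attempt has $O(\log N)$ span and fails with probability $N^{-\Omega(1)}$. Hence the expected work stays linear and the span is $O(\log n)$ w.h.p.

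## 3 Review of SCAN and its index

### 3.1 SCAN definitions

Fix an integer $\mu\ge2$ and $\varepsilon\in[0,1]$. An edge is *similar* if its similarity is at least $\varepsilon$. A vertex $v$ is a *core* if at least $\mu$ vertices $u\in\overline N(v)$ have $\sigma(u,v)\ge\varepsilon$. Two cores share a cluster exactly when a path of similar edges through cores joins them.

A non-core with a similar edge to a core is a *border* vertex. As in [21, 24], it joins the cluster of any one such core. A query returns the cores and border vertices with their clusters. Since $\mu\ge2$, each of them lies on a similar edge at a core, so $K\le2Z$.

### 3.2 The existing index

The *neighbor order* of $v$ lists $\overline N(v)$ by non-increasing similarity to $v$. The $\mu$-th similarity in this list is the *core threshold* $\tau_\mu(v)$, and we set $\tau_\mu(v)=-\infty$ if $\mu>d(v)$. Thus $v$ is a core exactly when $\tau_\mu(v)\ge\varepsilon$.

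GS\*-Index stores the neighbor orders and, for each $\mu$, the finite core thresholds in sorted order. A query extracts all $Z$ edges and computes their connectivity. We reuse the first step of the parallel construction, which computes all edge similarities in $O(\alpha m)$ work and $O(\log n)$ span w.h.p. [21, §4.1].

## 4 Parallel algorithm

For each $\mu$ we store a spanning forest and one pointer per vertex. A vertex $v$ takes part for only $O(s\,d(v))$ values of $\mu$, which keeps the index small.

### 4.1 Layers

It is convenient to allow arbitrary edge values $\sigma$ and vertex values $\tau$. At *level* $\lambda$, call an edge similar if $\sigma\ge\lambda$ and a vertex a core if $\tau\ge\lambda$, and define clusters as in Section 3.1. The *layer* of $(\sigma,\tau)$ has two parts.

- A maximum spanning forest $F$ under the weights $w(u,v)=\min\{\sigma(u,v),\tau(u),\tau(v)\}$, with edges of weight $-\infty$ removed.
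- For each vertex $v$, the *entry value*
$$e(v)=\max\Big\{\tau(v),\ \max_{\{u,v\}\in E}\min\{\sigma(u,v),\tau(u)\}\Big\}$$
and an *anchor* $a(v)\in\overline N(v)$ whose term attains this maximum.

The forest is the one that gSkeletonClu [14] uses for a single $\mu$.

**Lemma 4.1.** *At level $\lambda$, the edges of $F$ of weight at least $\lambda$ join only cores, and they connect two cores exactly when those cores share a cluster. A vertex $v$ is clustered exactly when $e(v)\ge\lambda$. In that case $a(v)$ is a core, and placing $v$ in the cluster of $a(v)$ is valid.*

*Proof.* We have $w(u,v)\ge\lambda$ exactly for the similar edges between cores. The edges of weight at least $\lambda$ in a graph and in its maximum spanning forest have the same components, which proves the first statement.

Next, $e(v)\ge\lambda$ says that $v$ is a core or has a similar edge to a core. The anchor is then a core that equals $v$ or has a similar edge to $v$. If $v$ is a core, the two share a cluster. Otherwise $v$ is a border vertex and may join the cluster of $a(v)$. ∎

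We need to list values above a threshold without paying to sort them.

**Lemma 4.2.** *An array of $N$ keys can be preprocessed in $O(N)$ work and space and $O(\log N)$ span, so that the $j$ keys that are at least a given $\lambda$ can be listed in $O(1+j)$ work and $O(\log N)$ span.*

*Proof.* Split the array into groups of $\lceil\log_2(N+1)\rceil$ keys and make each group a max-heap sequentially. Sort the groups by their maxima, which takes $O(N)$ work. A query finds the groups with maximum at least $\lambda$ by doubling search. It explores these heaps in parallel, stopping at keys below $\lambda$, and packs the results with a prefix sum. Each explored heap costs time linear in its nonzero output. ∎

### 4.2 Index construction

#### 4.2.1 Neighbor orders

We first compute the similarities. On weighted graphs we then sort each neighborhood by comparisons, in $O(m\log n)$ total work.

On unweighted graphs, fix $v$ and let $b=\lceil\log_2d(v)\rceil$. Sort the neighbors $u$ with $d(u)>b$ by comparisons. Each costs $O(b)=O(\min\{d(u),d(v)\})$, so by (1) the total over all $v$ is $O(\alpha m)$.

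The similarity of every other neighbor is determined by the pair $(t(u,v),d(u))\in\{1,\dots,b\}^2$. Two passes of counting sort group equal pairs in $O(d(v))$ work and $O(b)$ span. Sorting the at most $b^2$ groups by similarity takes $O(b^3)=O(d(v))$ work. Finally, we merge the two lists and put $v$ first.

All neighbor orders of an unweighted graph, and hence all core thresholds, therefore take $O(\alpha m)$ work and $O(\log n)$ span.

#### 4.2.2 Forests and anchors

Let $\hat d(v)$ be $d(v)$ rounded up to a power of two, and call $\log_2\hat d(v)$ the *class* of $v$. For $2\le\mu\le s\max_v\hat d(v)$, we store the layer of $(\sigma,\tau_\mu)$ only on
$$V_\mu=\{v: s\,\hat d(v)\ge\mu\}.$$
We write $F_\mu,w_\mu,e_\mu,a_\mu$ for its parts. The set $V_\mu$ contains every vertex with finite $\tau_\mu$. It therefore contains all endpoints of $F_\mu$ and all anchors of clustered vertices. Moreover,
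$$\sum_\mu|V_\mu|\le s\sum_v\hat d(v)=O(sm).\tag{2}$$

A counting sort of $V$ by decreasing class makes every $V_\mu$ a prefix, and prefix sums allocate the layers. We also sort the neighbors $u$ of each $v$ by decreasing $\min\{\hat d(u),s\hat d(v)\}$. There are $O(\log(s\,d(v)))$ possible keys, so counting sort takes $O(sm)$ total work and $O(\log n)$ span. Now, whenever $v\in V_\mu$, the neighbors with $\hat d(u)\ge\mu$ form a prefix of known length. All other neighbors have $\tau_\mu(u)=-\infty$.

A reduction over this prefix gives $e_\mu(v)$ and $a_\mu(v)$. The total length of the prefixes is at most
$$\sum_v\ \sum_{\{u,v\}\in E}\min\{\hat d(u),s\hat d(v)\}=O(s\alpha m).$$

The same prefixes give adjacency lists for the subgraph $G_\mu$ induced by $\{v:\hat d(v)\ge\mu\}$, which contains every edge of finite weight $w_\mu$. By (1), the disjoint union of all the $G_\mu$ has size $O(\alpha m)$. One maximum spanning forest computation on this union yields every $F_\mu$. We then apply Lemma 4.2 to the entry values of each layer and to its forest weights.

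#### 4.2.3 Vertices outside a layer

A vertex lies outside $V_\mu$ exactly when its class is at most $j(\mu)=\lceil\log_2(\mu/s)\rceil-1$. If $u$ is a core, then $\mu\le d(u)$, so $j(\mu)$ is below the class of $u$.

For each $u$, we stably split the neighbors of lower class than $u$ into one list per class, keeping each list in similarity order. For every $j$ below the class of $u$, we store a *directory* of the nonempty lists of class at most $j$, sorted by their largest similarity.

The directories of $u$ have $O(\log^2d(u))$ entries. Ranking each directory by all pairwise comparisons takes $O(\log^3d(u))=O(d(u))$ work in all. Thus this step takes $O(m)$ work and space and $O(\log n)$ span.

### 4.3 Querying for clusters

> **Algorithm 1.** Cluster$(\mu,\varepsilon)$
>
> 1. If $\mu>\Delta$, return no clusters.
> 2. List $S=\{v\in V_\mu:e_\mu(v)\ge\varepsilon\}$ and $F'=\{f\in F_\mu:w_\mu(f)\ge\varepsilon\}$.
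> 3. Compute the components of $(S,F')$. Label each $v\in S$ with the component of $a_\mu(v)$.
> 4. For each core $u\in S$, list its similar neighbors outside $V_\mu$. Give each listed vertex the label of one core that listed it.

By Lemma 4.1, $S$ consists of the clustered vertices of $V_\mu$, including all cores, and Step 3 labels them validly. Every other clustered vertex is a border vertex outside $V_\mu$, so Step 4 completes the clustering.

We have $|F'|\le|S|\le K$. After a hash table renames the vertices of $S$, Steps 2 and 3 take $O(1+K)$ expected work.

In Step 4, a doubling search in directory $j(\mu)$ of $u$ finds the lists that contain a similar neighbor. (If $j(\mu)<1$, there is nothing to do.) A doubling search in each such list finds those neighbors. A hash table resolves repeated vertices. Every listed vertex $v$ has $d(v)<\mu/s$, so this step takes $O(1+K+W)$ expected work, where
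$$W=\big|\{\{u,v\}\in E:\ u\text{ is a core},\ \sigma(u,v)\ge\varepsilon,\ d(v)<\mu/s\}\big|\le Z.$$

Suppose the graph is unweighted and $\varepsilon\ge\varepsilon_s$. By Lemma 2.1, every similar neighbor $v$ of a core $u$ has $d(v)\ge d(u)/s\ge\mu/s$, so $W=0$. Together with Section 4.2, this proves our first theorem.

**Theorem 4.3.** *There is an exact SCAN index of size $O(sm)$ that is built w.h.p. in $O(\log n)$ span and*

- *$O(s\alpha m)$ work on unweighted graphs, with Jaccard or cosine similarity;*
- *$O((s\alpha+\log n)m)$ work on weighted graphs, with cosine similarity.*

*It answers every query $(\mu,\varepsilon)$ in $O(1+K+W)\subseteq O(1+Z)$ expected work and $O(\log n)$ span w.h.p. If the graph is unweighted and $\varepsilon\ge\varepsilon_s$, the expected work is $O(1+K)$.*

### 4.4 Returning clusters as slices

A *slice* is a contiguous range of a stored array of vertices, given by its two ends. Orderings in which clusters are contiguous go back to OPTICS [3], and Wang et al. [22] compute such orderings in parallel. We give a direct construction with logarithmic span.

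**Lemma 4.4.** *A layer on $N$ vertices can be preprocessed in $O(N\log N)$ work and $O(\log N)$ span into a structure of size $O(N)$. Given any level, the structure returns the $c$ clusters of Lemma 4.1, restricted to these vertices, as slices in $O(c+\log N)$ work and $O(\log N)$ span.*

*Proof.* For each $v$ with finite $e(v)$, attach a new leaf $v'$ to $a(v)$ by an edge of weight $e(v)$. Call the resulting forest $T$. At level $\lambda$, call an edge *active* if its weight is at least $\lambda$. By Lemma 4.1, the components of active edges that have at least one edge correspond exactly to the clusters. The new leaves in a component are the members of its cluster.

Root the trees of $T$. Let $w(y)$ be the weight of the edge from $y$ to its parent, with $w=-\infty$ at roots. Define a forest $T'$ on the same nodes, in which the parent of a non-root $y$ is its nearest $T$-ancestor $x$ with $w(x)<w(y)$. Order siblings in $T'$ by non-increasing $w$.

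The top nodes of the active components are the nodes $x$ with $w(x)<\lambda$. We claim that the component of such an $x$ consists of $x$ and the $T'$-subtrees of its $T'$-children $f$ with $w(f)\ge\lambda$.

For one inclusion, each node $y$ is joined in $T$ to its $T'$-parent by edges of weight at least $w(y)$, and $w$ increases downward in $T'$. So these subtrees lie in the component. Conversely, let $y\ne x$ lie in the component. Every node on the $T$-path from $y$ to $x$, other than $x$, has $w\ge\lambda>w(x)$. Following $T'$-parents from $y$ therefore stays on this path, and it reaches $x$ through a child of weight at least $\lambda$. This proves the claim.

Each component is thus an interval in the preorder of $T'$. We store the new leaves in that order, so every cluster is a slice.

For each node $f$ with $T'$-parent $x$, record the slice of leaves from $x$ through the last descendant of $f$. Give the record the lifetime $(l,w(f)]$, where $l$ is the weight of the next sibling of $f$, or $w(x)$ if there is none. Discard empty lifetimes. By the claim, the records whose lifetimes contain $\lambda$ describe each cluster at level $\lambda$ exactly once.

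We put the lifetimes in an interval tree [10]. This is a balanced search tree on their upper endpoints, in which each lifetime belongs to the highest node whose key it contains. Each node keeps its lifetimes sorted by both endpoints. A query visits $O(\log N)$ nodes, and the answers at each node form a prefix of one of its two lists. Parallel doubling searches find these prefixes within the stated bounds.

To construct $T'$, compute by pointer doubling the $2^i$-th ancestor of every node and the minimum weight on the way to it. A binary search then finds each $T'$-parent. The remaining steps are sorts, prefix sums, preorder computations and one tree search per record. All take $O(N\log N)$ work and $O(\log N)$ span. ∎

Apply the lemma to all layers and use (2). When the graph is unweighted and $\varepsilon\ge\varepsilon_s$, all clustered vertices lie in $V_\mu$, so we obtain the following.

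**Theorem 4.5.** *On an unweighted graph, $O(sm\log n)$ further work and $O(\log n)$ further span give an index of size $O(sm)$ that returns the $c$ clusters of any query with $\varepsilon\ge\varepsilon_s$ as slices. Such a query is deterministic and takes $O(c+\log n)$ work and $O(\log n)$ span.*

### 4.5 Optimality of the index size

**Theorem 4.6.** *For every power of two $s\ge128$, there are arbitrarily large unweighted graphs with the following property under Jaccard similarity. Any array that contains, as a slice, each cluster of each query with $\varepsilon\ge1/s$ has length $\Omega(sm)$.*

*Proof.* Let $\ell\ge4s$ be a multiple of $s$, and put $Q=s\ell$ and $d_0=3Q+101\ell\le4Q$. We encode the product of Boolean matrices $A\in\{0,1\}^{Q\times\ell}$ and $B\in\{0,1\}^{\ell\times2Q}$ in a graph with these parts:

- a clique $L=\{u_1,\dots,u_\ell\}$;
- an independent set $H$ of size $100\ell$, completely joined to $L$;
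- a set $R$ of vertices $r_k,r'_k$ for $k\le2Q$, completely joined to $H$, where $u_i$ is adjacent to $r_k$ if $B_{ik}=1$ and to $r'_k$ otherwise;
- *probes* $x_j,y_j$ for $j\le Q$, where $u_i$ is adjacent to $x_j$ if $A_{ji}=1$ and to $y_j$ otherwise.

Each $u_i$ has $d(u_i)=d_0$.

Consider the $2Q$ integer pairs $(t,p)$ with $t=10\ell+10a\ell/s$, where $a\in\{0,\dots,2s-1\}$, and with $0\le p<\ell$. Their values $t/(d_0+p)$ are distinct. Indeed, if $t'>t$, then $(t'-t)d_0\ge30\ell^2\ge t\ell$, so
$$\frac{t'}{d_0+p'}>\frac{t'}{d_0+\ell}\ge\frac{t}{d_0}.$$
All the values lie in $[2/s,\,30\ell/d_0)$.

Assign the pairs to $x_1,y_1,x_2,y_2,\dots$ in decreasing order of value. Join the probe with pair $(t,p)$ to enough vertices of $H$ that it has $t-1$ neighbors in $L\cup H$, and give it $p$ new pendant neighbors. Its similarity to each neighbor in $L$ is then exactly $t/(d_0+p)$. The graph has $m=\Theta(Q\ell)$ edges.

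Let $\varepsilon_j$ be the value of $x_j$, and let $\mu_j=2Q+101\ell+j$. We determine the cores of the query $(\mu_j,\varepsilon_j)$.

- The ends of an edge from $L$ to $L\cup H\cup R$ have at least $100\ell$ common neighbors. Their closed neighborhoods contain no pendant vertex, so their union has size at most $6Q+101\ell\le2d_0$. Such an edge has similarity at least $50\ell/d_0$ and is similar. Hence $u_i$ has $\mu_j-1+A_{ji}$ similar neighbors, counting itself, and is a core exactly when $A_{ji}=1$.
- An edge from $H$ to a vertex outside $L$ has similarity at most $(\ell+2)/(4Q)<2/s$. So no vertex of $H$ is a core.
- Every other vertex $v$ has $d(v)\le101\ell+1<\mu_j$.

If row $j$ of $A$ is nonzero, the query therefore has a single cluster. It has at most $7Q$ vertices, and it contains $r_k$ exactly when $(AB)_{jk}\ne0$.

Now take the rows of $A$ to be distinct vectors with two ones each, which is possible because $\binom\ell2\ge Q$. For uniformly random $B$, two rows of the Boolean product differ in each column independently with probability at least $1/4$. By a Chernoff bound, they differ in fewer than $Q/4$ columns with probability at most $e^{-Q/16}$. A union bound gives a $B$ for which any two of the $Q$ clusters differ in at least $Q/4$ vertices.

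Consider the slices of these clusters whose left ends lie in one window of length $Q/8$. Their right ends are at least $Q/8$ apart and lie in a window of length $8Q$, so there are at most $65$ of them. The array therefore meets $\Omega(Q)$ disjoint windows, and its length is $\Omega(Q^2)=\Omega(sm)$. ∎

The theorem concerns slices only. For general indices, the same graph gives a reduction rather than a lower bound. An index of size $o(sm)$ with $O(1+K)$-work queries for $\varepsilon\ge1/s$ would store every such product $AB$ in $o(Q^2)$ words and produce any row in $O(Q)$ work.

## 5 Constructing the index with matrix multiplication

In this section the graph is unweighted, and only queries with $\varepsilon\ge\varepsilon_s$ are required. Call an edge *relevant* if $\sigma\ge\varepsilon_s$. We replace all other similarities by $-\infty$, which changes none of these queries.

Let $\omega\in(2,3]$ be a constant such that $N\times N$ zero-one matrices can be multiplied over the integers in $\tilde O(N^\omega)$ work and polylogarithmic span. Any $\omega>9/4$ is admissible, by OpenAI's bound on the exponent [17] in the constructive form of Pass [18]. That form recurses on a fixed bilinear identity, and the recursive calls run in parallel. Put
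$$\theta=(\omega-1)/2,\qquad h=\lceil\Delta^\theta\rceil,$$
so that
$$N^{\omega-1}\le h^2\quad\text{for all }N\le\Delta.\tag{3}$$

In Section 4, the similarities, the anchors and the forests each cost about $\alpha m$. We speed up all three by covering the relevant edges with small blocks.

### 5.1 Covering the relevant edges

Call an edge *light* if both ends have $d\le h$. Light edges will be handled directly. Every other relevant edge has many common neighbors, so a random sample hits one of them. Chan, Vassilevska Williams and Xu [6] combine hitting sets with matrix products in a related way to count witnesses.

For each power of two $D$ with $h<D<2\Delta$, let
$$U_D=\{v:D/(2s)<d(v)\le D\}.$$
Sample every vertex independently with probability $\min\{1,\kappa s\ln n/D\}$, for a large constant $\kappa$. Each sampled vertex $z$ defines a *block* $X=\overline N(z)\cap U_D$ of *scale* $D_X=D$. A block has at most $\Delta$ vertices. Scanning neighborhoods and sorting produce all nonempty blocks in $\tilde O(m)$ work.

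**Lemma 5.1.** *W.h.p., every relevant edge that is not light has both ends in some block, and*
$$\sum_X|X|\,D_X=O(s^2m\log n).$$

*Proof.* Let $\{u,v\}$ be such an edge with $d(u)\le d(v)$, and take $D=\hat d(v)>h$. By Lemma 2.1, $d(u)\ge t(u,v)>D/(2s)$. Both ends therefore lie in $U_D$, and the sample misses $\overline N(u)\cap\overline N(v)$ with probability at most $n^{-\kappa/2}$. A union bound gives the first statement.

A vertex $v\in U_D$ has $d(v)\le D$. By a Chernoff bound, it lies in $O(s\log n)$ blocks of scale $D$ w.h.p. The scales $D$ with $v\in U_D$ sum to less than $4s\,d(v)$. Summing over $v$ gives the second statement. ∎

It thus suffices to spend $\tilde O(NDh)$ work on a block with $N$ vertices and scale $D$. All blocks are processed in parallel.

### 5.2 Computing similarities

The light edges take $\tilde O(mh)$ work in total. In a block $X$, we compute $t(u,v)$ for all $u,v\in X$ by the heavy-light split of Yuster and Zwick [25].

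Sort the at most $ND$ pairs $(z,v)$ with $v\in X$ and $z\in\overline N(v)$. This gives the nonempty sets $X_z=X\cap\overline N(z)$, and $t(u,v)$ is the number of them that contain both $u$ and $v$.

For the sets with $|X_z|\le h$, enumerate and count all pairs of members. There are at most $NDh$ such pairs. At most $ND/h$ larger sets remain. We multiply their incidence matrix by its transpose, using $\lceil D/h\rceil\le2D/h$ products of order $N$. By (3), this takes $\tilde O(N^\omega D/h)=\tilde O(NDh)$ work.

We keep the adjacent pairs of similarity at least $\varepsilon_s$. By Lemma 5.1, we now know every relevant edge and its exact similarity w.h.p., after $\tilde O(s^2mh)$ work. Sorting gives the thresholds $\tau_\mu$.

### 5.3 Computing anchors and forests

The next lemma adapts the row and column balancing of Duan and Pettie [11]. We prove it because we need a sparse version with small span.

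**Lemma 5.2.** *Let $A$ and $B$ be $N\times N$ matrices over $\mathbb R\cup\{-\infty\}$, with $N\le\Delta$ and with at most $M$ finite entries in total. For any $M$ or fewer requested positions $(i,j)$, we can find indices $k$ maximizing $\min\{A_{ik},B_{kj}\}$ in $\tilde O(Mh+N^\omega)$ work and polylogarithmic span.*

*Proof.* Break ties so that all finite entries are distinct. An index that is optimal afterward was also optimal before. It suffices to find, for each requested $(i,j)$, the largest finite $A_{ik}$ with $A_{ik}<B_{kj}$. The case where the minimum comes from $B$ follows by transposition.

Sort the finite entries of $A$ and cut them into $g\le\lceil M/(Nh)\rceil$ *bands* of at most $Nh$ consecutive entries. Within each band, cut the sorted entries of every row into *row runs* of $h$ entries, the last run possibly shorter. Form *column runs* in the same way. A band has at most $2N$ runs of each kind. Across all bands, the runs of one row or column are consecutive segments of its sorted entries.

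For a row run $R$, call $(R,j)$ *good* if some $A_{ik}\in R$ satisfies $A_{ik}<B_{kj}$. For each band, form two zero-one matrices:

- $P[R,C]=1$ if the row run $R$ and the column run $C$ share an entry;
- $P'[C,j]=1$ if $B_{kj}>\max C$, where $k$ is the column of $C$.

Mark $(R,j)$ whenever $(PP')[R,j]>0$. Every marked pair is good.

A good pair can be missed only if its witness $A_{ik}$ lies in a column run $C$ with $\min C<B_{kj}<\max C$. Each finite $B_{kj}$ has at most one such run over all bands. We find it by binary search and scan it. For each $A_{ik}\in C$ below $B_{kj}$, we mark $(R,j)$, where $R$ is the row run of $A_{ik}$. This takes $\tilde O(Mh)$ work, after which exactly the good pairs are marked.

For each requested $(i,j)$, select the highest run $R$ of row $i$ for which $(R,j)$ is good, if there is one, and scan it. The selections take $\tilde O(gN^2)$ work and the scans take $O(Mh)$. By (3), the products take
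$$\tilde O(gN^\omega)=\tilde O(N^\omega+MN^{\omega-1}/h)=\tilde O(N^\omega+Mh).$$
Every step is a parallel batch of sorts, searches, reductions or matrix products. ∎

**Finding best neighbors.** Suppose we are given values $x_\mu(u)$ that equal $-\infty$ whenever $\mu>d(u)$. The procedure Best$(x)$ finds, for every $\mu$ and every $v\in V_\mu$, a neighbor $u$ that maximizes $\min\{\sigma(u,v),x_\mu(u)\}$, provided that the maximum is finite.

A light edge matters for at most $h$ values of $\mu$, and we try them all. In a block with $N$ vertices and scale $D$, only the values $\mu\le D$ matter. Put $b=\min\{N,D\}$ and split these values into at most $2D/b$ groups of size at most $b$. For each group, apply Lemma 5.2 with $A_{vu}=\sigma(u,v)$ on edges and $B_{u\mu}=x_\mu(u)$, filling all other entries with $-\infty$. We may take $M=2Nb$.

Here $N^\omega\le Nbh$. If $b=D$, this follows from (3) and $D>h$. If $b=N$, it follows from $N^{\omega-2}\le N^\theta\le h$. So the block costs $\tilde O((D/b)\cdot Nbh)=\tilde O(NDh)$.

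Finally, we keep the best candidate for each pair $(v,\mu)$. By Lemma 5.1, Best is correct and takes $\tilde O(s^2mh)$ work w.h.p.

**Anchors.** One call to Best with $x=\tau$, followed by a comparison with $\tau_\mu(v)$, gives every entry value and anchor.

**Forests.** We run Borůvka's algorithm with the standard random-mate contraction on all layers together. Each layer labels its current components with $O(\log n)$-bit names.

In one round, we call Best for every bit position $i$ and bit $\beta$. In that call, $x_\mu(u)=\tau_\mu(u)$ if bit $i$ of the label of $u$ in layer $\mu$ is $\beta$, and $x_\mu(u)=-\infty$ otherwise. In layer $\mu$, a vertex $v$ considers the calls in which its own bit $i$ differs from $\beta$.

Together, these calls range over exactly the neighbors of $v$ outside its component. The best answer maximizes $\min\{\sigma(u,v),\tau_\mu(u)\}$ over those neighbors, so it also maximizes $w_\mu(u,v)$. Sorting and reduction then give each component a heaviest outgoing edge of finite weight, if it has one.

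Each component flips a coin. A tails component whose chosen edge leads to a heads component adds that edge and adopts the other label. No other edge added in this round touches that tails component. Adding the edges one at a time, the cut rule therefore shows that the forest stays inside a maximum spanning forest.

Each component with an outgoing edge of finite weight is absorbed with probability $1/4$, so all layers finish within $O(\log n)$ rounds w.h.p. This makes $O(\log^2n)$ calls to Best. By (2), the bookkeeping and the structures of Lemmas 4.2 and 4.4 take $\tilde O(sm)$ further work. We have proved the following.

**Theorem 5.3.** *Consider an unweighted graph with Jaccard or cosine similarity. W.h.p., the algorithm above takes $\tilde O(s^2m\Delta^{(\omega-1)/2})$ work and polylogarithmic span, and builds an index of size $O(sm)$ that is exact for all queries with $\varepsilon\ge\varepsilon_s$. These queries take $O(1+K)$ expected work for explicit output, or $O(c+\log n)$ work for slices, and $O(\log n)$ span w.h.p. For constant $s$ and $\omega=2.252$, the construction work is $\tilde O(m\Delta^{0.626})$.*

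Some high-degree vertices can be tolerated. We may replace $\Delta$ in the work bound by any $\Delta'\ge1$ with this property: every $v$ with $d(v)>(\Delta')^\theta$ has at most $d(v)/(2s)$ vertices $z\in\overline N(v)$ with $d(z)>\Delta'$. To see this, set $h=\lceil(\Delta')^\theta\rceil$ and sample only vertices with $d(z)\le\Delta'$. Blocks then have at most $\Delta'$ vertices, and each edge in Lemma 5.1 keeps more than $D/(4s)$ eligible common neighbors.

Replacing $\Delta$ by $\alpha$ is a different matter. Adding $d$ universal vertices to a $d$-regular graph keeps its arboricity $O(d)$ and raises the Jaccard similarity of every original edge to at least $1/3$. Computing those similarities counts the triangles on every edge of the original graph.

## 6 Approximating similarities

If additive error is allowed, we can exchange the roles of the parameters and store one layer for each rounded value of $\varepsilon$. Zhang and Wang [26] use such a grid to find the cores, and then read the similar edges. Layers make it unnecessary to keep the edges at all.

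Let $1/n\le\delta<1$ and $k=\Theta(\delta^{-2}\log n)$. With $k$ samples, MinHash (for unweighted Jaccard similarity) or SimHash (for cosine similarity) gives estimates $\hat\sigma$ for all edges in $O(km)$ work and $O(\log n)$ span [21, §5]. MinHash averages $k$ independent indicators whose mean is $\sigma$. SimHash averages $k$ independent indicators whose mean is $\arccos(\sigma)/\pi$, and the cosine function is $1$-Lipschitz. By Hoeffding's inequality, $|\hat\sigma-\sigma|\le\delta/2$ on all edges w.h.p.

For each $\rho\in\{0,\delta,\dots,\lceil1/\delta\rceil\delta\}$, give an edge the value $+\infty$ if $\hat\sigma\ge\rho$, and $-\infty$ otherwise. Give a vertex the value one plus its number of $+\infty$ edges. At level $\mu$, these values define the SCAN clustering in which exactly the edges with $\hat\sigma\ge\rho$ are similar.

We build the layer of these values on all of $V$, together with the structures of Lemmas 4.2 and 4.4. Each layer takes $O(m+n\log n)$ work and has size $O(n)$, so all layers together take $O(km)$ work.

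A query rounds $\varepsilon$ to the nearest $\rho$. It then applies Steps 2 and 3 of Algorithm 1, or Lemma 4.4, to that layer at level $\mu$. Estimation and rounding each contribute at most $\delta/2$ to the error, which gives the following theorem.

**Theorem 6.1.** *Let $1/n\le\delta<1$. For unweighted Jaccard similarity, or for weighted or unweighted cosine similarity, an index of size $O(n/\delta)$ can be built in $O(m\delta^{-2}\log n)$ work and $O(\log n)$ span w.h.p. Every query takes $O(1+K)$ expected work for explicit output, or $O(c+\log n)$ work for slices, and $O(\log n)$ span w.h.p. Here $K$ and $c$ refer to the clustering returned.*

*W.h.p., for all $(\mu,\varepsilon)$ at once, the output is a SCAN clustering for a classification in which every edge with $\sigma\ge\varepsilon+\delta$ is similar and no edge with $\sigma<\varepsilon-\delta$ is similar.*

## 7 Related Work

**Indices for all parameters.** GS\*-Index [23] and its parallel version [21] are the closest predecessors of this work. BOTBIN [26] and VD-STAR [28] maintain approximate indices under edge updates, with query time proportional to the number of similar edges at cores. Our indices are static.

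**Indices for a fixed $\mu$.** SCOT [4] computes an OPTICS-style vertex order for SCAN, and gSkeletonClu [14] computes a spanning tree. For density-based clustering, FINEX [20] lets a query vary one of the two parameters. Zhao, Wang, Chang and Huang [27] give a linear-size index with exact output-linear queries for any $\varepsilon$ and a fixed $\mu$. Neto et al. [16] share work among the hierarchies for several values of $\mu$.

The idea of a single layer is therefore not new. Keeping a full layer for every $\mu$, however, takes $\Theta(n\Delta)$ space. Our contributions are to fit the layers into $O(sm)$ space, to bound the cost of the omitted vertices, and to construct all layers within the stated work and span.

**Triangle counting.** The triangles on all edges can be counted in $O(\alpha m)$ time [8], in $\tilde O(n^\omega)$ time, or in $\tilde O(m^{2\omega/(\omega+1)})$ time by the method of Alon, Yuster and Zwick [2]. As $\omega$ approaches $9/4$, the last two exponents approach $9/4$ and $18/13$.

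Alman and Vassilevska Williams [1] recently obtained polynomial savings on sparse lopsided graphs. Bringmann and Gorbachev [5] list all $T$ triangles in $O(m^{1.492}+T^{1+o(1)})$ time. Section 5 uses neither technique. Its saving comes from needing only the edges that lie in many triangles, and it does not count the triangles on the other edges.

## 8 Conclusion

For unweighted graphs and thresholds above any fixed constant, one linear-size SCAN index answers queries for every $\mu$ in expected work linear in their output. It can be built in $O(\alpha m)$ work with logarithmic span, or in $\tilde O(m\Delta^{0.626})$ work with polylogarithmic span, both w.h.p.

Our results are theoretical, and an implementation of Sections 4 and 6 is a natural next step. We also leave open whether the term $W$ can be removed from explicit exact queries in near-linear space, and whether the layers can be maintained efficiently under edge updates.
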